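\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TT}{\mathbb{R}^d/\mathbb{R}\mathbf{1}}
\newcommand{\dtr}{d_{\rm tr}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\trop}{trop}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\title{Best-fit Tropical Varieties of Any Degree\\ to a Mixture of Gaussian Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

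\begin{abstract}
We study how much is gained when the linear space in tropical principal component analysis is replaced by a tropical variety of degree $D$. For an isotropic Gaussian, and more generally for any Schur-concave density, we find exactly the largest probability of lying within tropical distance $r$ of a tropical hypersurface of degree $D$. It is the probability of lying within distance $Dr$ of the standard tropical hyperplane, and a honeycomb attains it. In any codimension, we prove that the tube around the tropicalization of a variety of degree $D$ has at most $D$ times the probability of the tube around the linear space with zero Pl\"ucker coordinates. The factor $D$ is optimal. For a mixture of $d^{o(1)}$ isotropic Gaussians with variance $\sigma^2$ and arbitrary centers over $\TT$, we deduce that the least mean residual of a tropical polynomial of degree $D$ is $(1+o(1))\sigma/(D\sqrt{2\log d})$ as $d\to\infty$, uniformly in $D$. We also determine the asymptotic trade-off between dimension and degree for varieties of small dimension.
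\end{abstract}

\section{Introduction}

Tropical principal component analysis (PCA) summarizes data in the tropical projective torus $\TT$ by a tropical object of smaller dimension, chosen so that the residuals in the tropical metric are small. Yoshida {\it et al}.~\cite{YZZ} introduced it with tropical polytopes and Stiefel tropical linear spaces as the fitted objects. Akian {\it et al}.~\cite{AGQS} related the fitting of a tropical hyperplane, with the largest residual as the loss, to mean payoff games.

Miura and Yoshida \cite{MY} asked what the best fit is when the data come from a Gaussian or from a mixture of Gaussians. For one isotropic Gaussian of small variance, they conjectured that the best Stiefel tropical linear space is the one with zero Pl\"ucker coordinates, moved to the mean. For mixtures with more centers than a linear space can pass through, they proposed to fit tropical polynomials. They treated a family of quadratic curves with $d=3$, and they bounded the mean residual of a curve through the centers from above. That bound does not depend on the degree. It therefore leaves open the basic questions about such models: how much does a higher degree improve the fit, and which polynomial fits best?

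These are questions about the measure of a tube around a tropical variety. For classical varieties, bounds on tubes in terms of the degree are a standard tool of numerical analysis \cite{Demmel,Lotz}. The closest tropical result that we know is the Schwartz--Zippel lemma of Grigoriev and Podolskii \cite[Theorem 7]{GP}, which extends Ta-Shma's form \cite{TaShma} of the isolation lemma \cite{MVV}. It gives the largest number of points of a product grid that lie on a tropical hypersurface. For a fitting problem one has to count the points near the variety, weight them by a non-uniform density, and allow any codimension. When the variety is a single point, the required inequality follows from a theorem of Marshall and Olkin on Schur-concave densities \cite{MO}.

Here we prove sharp tube inequalities in all degrees and dimensions, and we apply them to Gaussian mixtures. Section~\ref{sec:basics} fixes notation. Section~\ref{sec:bestfit} defines the fitting problem and gives a projection rule for tropical polynomials. Section~\ref{sec:poly} treats hypersurfaces, Section~\ref{sec:var} treats varieties of any dimension, and Section~\ref{sec:mix} treats mixtures.

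\subsection{Contribution}

Let $X$ have a Schur-concave density on $\RR^d$, for example $X\sim N(0,\sigma^2\mathbb{I})$, and let $X_{(1)}\le\dots\le X_{(d)}$ be its ordered coordinates. Our two main results are the following inequalities, valid for all $r>0$. If $V$ is a tropical hypersurface of degree $D$, then
\[
P\bigl(\dtr(X,V)\le r\bigr)\le P\bigl(X_{(d)}-X_{(d-1)}\le Dr\bigr),
\]
and for every $d$, $D$ and $r$ an explicit polynomial attains equality (Theorem~\ref{thm:poly}). If $V$ is the tropicalization of a variety of dimension $m-1$ and degree $D$, then
\[
P\bigl(\dtr(X,V)\le r\bigr)\le D\cdot P\bigl(X_{(d)}-X_{(m)}\le r\bigr),
\]
and for every $d$, $m$ and $D$ the factor $D$ is optimal (Theorem~\ref{thm:var}). The second proof is algebraic. Lattice points near $V$ give linearly independent monomials on the variety, and we bound their number by a version of Chardin's bound on Hilbert functions \cite{Chardin} that respects majorization. The conjecture of Miura and Yoshida follows from the case $D=1$.

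Since neither inequality loses a factor depending on $d$, they determine the best mean residual for Gaussian mixtures in high dimension, including its leading constant (Theorems~\ref{thm:mixpoly} and~\ref{thm:mixvar}).

\section{Basics of Tropical Varieties}\label{sec:basics}

We use the max-plus convention and refer to \cite{MS} for background. Throughout, $1\le m<d$, $[d]=\{1,\dots,d\}$, and $e_1,\dots,e_d$ is the standard basis of $\RR^d$. We write $\|\cdot\|$ for the Euclidean norm. Subsets of $\TT$ are identified with their preimages in $\RR^d$.

\begin{definition}[Tropical Metric]
For $x,y\in\RR^d$ and $V\subset\TT$, let
\[
\dtr(x,y)=\max_i(x_i-y_i)-\min_i(x_i-y_i),\qquad \dtr(x,V)=\inf_{y\in V}\dtr(x,y).
\]
\end{definition}

\begin{definition}[Standard Tropical Linear Space]
Let $\gap_m(x)=x_{(d)}-x_{(m)}$ and $\gap=\gap_{d-1}$. The {\em standard tropical linear space} of dimension $m-1$ is $L_m=\{x:\gap_m(x)=0\}$.
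\end{definition}

This is the Stiefel tropical linear space whose Pl\"ucker coordinates are all zero. As in \cite{MY}, we have $\dtr(x,L_m)=\gap_m(x)$. Indeed, $\gap_m$ is $1$-Lipschitz for $\dtr$, and one reaches $L_m$ by lowering the coordinates above $x_{(m)}$ to $x_{(m)}$.

\begin{definition}[Tropical Polynomial]
Let $\Delta_D=\{a\in\ZZ_{\ge0}^d:\sum_ia_i=D\}$. A {\em tropical polynomial of degree $D$} is an expression
\[
F(x)=\max_{a\in S}\{c_a+\ip{a}{x}\},\qquad S\subset\Delta_D,\quad |S|\ge2,\quad c_a\in\RR .
\]
Its {\em hypersurface} $V(F)$ is the set where at least two terms attain the maximum.
\end{definition}

\begin{definition}[Honeycomb]
The {\em honeycomb polynomial} of degree $D$ and mesh $h\ge0$ is
\[
\Theta_{D,h}(x)=\max_{a\in\Delta_D}\bigl\{\ip{a}{x}-\tfrac h2\|a\|^2\bigr\}.
\]
\end{definition}

For $d=3$ and $h>0$ it defines the familiar plane curve with hexagonal cells. For $D=1$ it defines the hyperplane $L_{d-1}$, whatever $h$ is.

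\begin{definition}[Tropical Variety]
Let $\KK$ be an algebraically closed field with a non-archimedean absolute value that takes all positive real values. Let $Y\subset\mathbb{P}^{d-1}_{\KK}$ be a reduced closed subvariety of pure dimension $m-1$, with no component in a coordinate hyperplane. Then $\trop(Y)\subset\TT$ is the closure of the set of points $(\log|y_1|,\dots,\log|y_d|)$, where $y\in Y$ has no zero coordinate. We write $\cV(m,D)$ for the family of all such sets, over all $\KK$, with $\deg Y\le D$.
\end{definition}

\begin{remark}
The family $\cV(m,D)$ is invariant under translations and positive dilations. For the latter, replace the absolute value by a power of it. By Kapranov's theorem \cite[Theorem 3.1.3]{MS}, $\cV(d-1,D)$ consists of the hypersurfaces of all tropical polynomials of degree $D$. Every $(m-1)$-dimensional Stiefel tropical linear space in $\TT$ is the tropicalization of the row space of a generic lift of its matrix \cite{FR}. Hence any union of $D$ of them belongs to $\cV(m,D)$.
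\end{remark}

\begin{definition}[Majorization]
We write $x'\prec x$ if the two vectors have the same coordinate sum and, for each $j$, the sum of the $j$ largest coordinates of $x'$ is at most that of $x$. A density $\rho$ on $\RR^d$ is {\em Schur-concave} if $x'\prec x$ implies $\rho(x')\ge\rho(x)$.
\end{definition}

By the Hardy--Littlewood--P\'olya theorem, $x'\prec x$ if and only if $\sum_i\phi(x'_i)\le\sum_i\phi(x_i)$ for all convex $\phi:\RR\to\RR$. Every log-concave density that is invariant under permutations of the coordinates is Schur-concave. See \cite{MOA} for both facts.

From now on $Z\sim N(0,\mathbb{I})$ in $\RR^d$. Let $M_n$ be the maximum of $n$ independent standard Gaussians and let $\nu_n=\EE M_n$. It is classical that $\nu_n\sim\sqrt{2\log n}$. Gaussian concentration \cite[Theorem 5.5]{BLM} gives
\begin{equation}\label{eq:conc}
\EE\,e^{-sM_n}\le e^{-s\nu_n+s^2/2}\qquad(s\in\RR).
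\end{equation}
We also use the standard quantization bound \cite[Theorem 6.2]{GL}. If a random vector $U\in\RR^k$ has finite moments of all orders, then there is a constant $C$ such that, for every $N\ge1$, some set $Q$ of at most $N$ points satisfies
\begin{equation}\label{eq:quant}
\Bigl(\EE\min_{q\in Q}\|U-q\|^2\Bigr)^{1/2}\le CN^{-1/k}.
\end{equation}

\section{Best-fit Tropical Varieties}\label{sec:bestfit}

We measure a fit either by the mass that it captures within a given tolerance, or by the population version of the sum of residuals used in \cite{YZZ,MY}.

\begin{definition}[Best Fit]
Let $X$ be a random vector in $\RR^d$. A member $V$ of $\cV(m,D)$ is a {\em best fit at tolerance $r$} if it maximizes $P(\dtr(X,V)\le r)$. The {\em best mean residual} is
\[
\err_{m,D}(X)=\inf_{V\in\cV(m,D)}\EE\,\dtr(X,V).
\]
\end{definition}

The following elementary rule extends the formula for hyperplanes in \cite{GJ}. It supplies the projection for general $d$ that is asked for in the Discussion of \cite{MY}.

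\begin{lemma}[Projection Rule]\label{lm:proj}
Suppose that the term $a$ attains the maximum in $F(x)$. Then $\dtr(x,V(F))$ equals
\[
\delta=\min_{b\in S\setminus\{a\}}\frac{c_a-c_b+\ip{a-b}{x}}{\frac12\|a-b\|_1}.
\]
If $b$ attains this minimum, then subtracting $\delta$ from each $x_i$ with $a_i>b_i$ gives a nearest point of $V(F)$.
\end{lemma}

\begin{proof}
If $p$ has coordinate sum zero, then $|\ip{p}{x-y}|\le\frac12\|p\|_1\dtr(x,y)$. So $a$ is the only maximal term at $y$ when $\dtr(x,y)<\delta$, and it is a maximal term when $\dtr(x,y)=\delta$. The stated point is at distance $\delta$ from $x$, and the terms $a$ and $b$ agree there.
\end{proof}

\begin{example}
For $d=3$, the terms of $\Theta_{2,1}$ are $2x_i-2$ and $x_i+x_j-1$ with $i<j$. At $x=(3,0,-1)$ the maximal term is $a=(2,0,0)$. The minimum is $\delta=2$, attained at $b=(1,1,0)$, and $(1,0,-1)$ is a nearest point of the curve.
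\end{example}

\section{Gaussian distribution fitted by tropical polynomials over $\TT$}\label{sec:poly}

\subsection{Deterministic setting: the complement of a tube}

Ta-Shma \cite{TaShma} proves the isolation lemma by shifting a weight vector along the indicator vector of its optimal set. We use the same kind of shift. For exponents larger than one it must be preceded by a quadratic change of the coefficients.

Fix $F$ and $r>0$, and let $F^r$ be the polynomial with coefficients $c_a+\frac r2\|a\|^2$. For $a\in S$, let $O_a$ be the open set where $a$ is the only maximal term of $F^r$. These sets partition $\RR^d$ up to a null set. Let $R_a$ be the set of points $y$ with $\dtr(y,V(F))>r$ at which $a$ is the maximal term of $F$. These sets partition the complement of the tube of radius $r$.

\begin{lemma}\label{lm:shift}
We have $O_a+ra\subset R_a$. If $F=\Theta_{D,h}$ and $r\le h$, then $O_a+ra=R_a$.
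\end{lemma}

\begin{proof}
Substituting $x=y-ra$ into the inequalities that define $O_a$, and using Lemma~\ref{lm:proj} for $R_a$, we get
\begin{align}
y\in O_a+ra&\iff c_a-c_b+\ip{a-b}{y}>\tfrac r2\|a-b\|^2\quad\text{for all }b\ne a,\label{eq:O}\\
y\in R_a&\iff c_a-c_b+\ip{a-b}{y}>\tfrac r2\|a-b\|_1\quad\text{for all }b\ne a.\label{eq:R}
\end{align}
The inclusion follows because $\|p\|^2\ge\|p\|_1$ for integer vectors $p$.

Now let $F=\Theta_{D,h}$, $r\le h$ and $y\in R_a$. Put $w=y-ha$. With $p=a-b$, the left side of both inequalities is $\ip{p}{w}+\frac h2\|p\|^2$. Taking $p=e_i-e_j$ in \eqref{eq:R} gives $w_i-w_j>r-h$ whenever $a_i\ge1$ and $j\ne i$. A general $p$ is a sum of $\frac12\|p\|_1$ such vectors $e_i-e_j$. Therefore
\[
\ip{p}{w}+\tfrac h2\|p\|^2>\tfrac{r-h}2\|p\|_1+\tfrac h2\|p\|^2\ge\tfrac r2\|p\|^2,
\]
which is \eqref{eq:O}.
\end{proof}

\begin{lemma}\label{lm:honey}
Let $h>0$ and $H=V(\Theta_{D,h})$. Then $\dtr(y,H)>h$ if and only if $\gap(y)>Dh$. In that case $\dtr(y,H)-h\le\gap(y)-Dh$.
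\end{lemma}

\begin{proof}
Apply Lemma~\ref{lm:shift} with $r=h$. All coefficients of $F^r$ vanish. So $O_a$ is empty unless $a=De_i$ for some $i$, and $O_{De_i}=\{x:x_i>x_j\text{ for all }j\ne i\}$. The union of the sets $O_{De_i}+hDe_i$ is $\{\gap>Dh\}$. For the last claim use Lemma~\ref{lm:proj} with $a=De_i$ and $b=(D-1)e_i+e_j$, where $y_i$ and $y_j$ are the largest and second largest coordinates.
\end{proof}

\subsection{Probabilistic setting: the best-fit polynomial}

\begin{theorem}\label{thm:poly}
Let $X$ have a Schur-concave density on $\RR^d$, and let $r>0$. Every tropical polynomial $F$ of degree $D$ satisfies
\begin{equation}\label{eq:poly}
P\bigl(\dtr(X,V(F))\le r\bigr)\le P\bigl(\gap(X)\le Dr\bigr).
\end{equation}
Equality holds for $F=\Theta_{D,r}$, so this honeycomb is a best fit at tolerance $r$. If $X\sim N(0,\sigma^2\mathbb{I})$, then equality holds if and only if the tube of radius $r$ around $V(F)$ is $\{\gap\le Dr\}$, up to a null set.
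\end{theorem}

\begin{proof}
Let $\rho$ be the density. Put $a(x)=a$ for $x\in O_a$, and let $i(x)$ be the index of the largest coordinate of $x$. Both are defined almost everywhere. By Lemma~\ref{lm:shift},
\begin{equation}\label{eq:transport}
P\bigl(\dtr(X,V(F))>r\bigr)\ge\sum_a\int_{O_a+ra}\rho=\int\rho\bigl(x+ra(x)\bigr)\,dx .
\end{equation}
Any $j\ge1$ coordinates of $x+ra(x)$ have sum at most $rD$ plus the sum of the $j$ largest coordinates of $x$. Hence $x+ra(x)\prec x+rDe_{i(x)}$, and the last integral is at least
\[
\int\rho\bigl(x+rDe_{i(x)}\bigr)\,dx=P\bigl(\gap(X)>Dr\bigr).
\]
This proves \eqref{eq:poly}. Lemma~\ref{lm:honey} gives equality for $\Theta_{D,r}$.

If $a\in\Delta_D$ and $a\ne De_{i(x)}$, then $\|x+ra\|<\|x+rDe_{i(x)}\|$. So for a Gaussian, equality forces $a(x)=De_{i(x)}$ almost everywhere. The complement of the tube then contains $\{\gap>Dr\}$ up to a null set, and has the same probability. The converse is clear.
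\end{proof}

\begin{corollary}\label{cor:mean}
Let $X$ have a Schur-concave density, let $0<p<1$, and let $t_p$ be the $p$-quantile of $\gap(X)$. The least $p$-quantile of the residual among polynomials of degree $D$ is $t_p/D$, and $\Theta_{D,t_p/D}$ attains it. Moreover $\err_{d-1,D}(X)\ge\EE\gap(X)/D$.
\end{corollary}

\begin{proof}
By \eqref{eq:poly} every residual stochastically dominates $\gap(X)/D$. Use the equality case with $r=t_p/D$.
\end{proof}

\begin{example}
The bound on the mean can be exact. Let the $X_i$ be independent standard exponential variables, let $D<d$, and let $F$ be the tropical elementary symmetric polynomial of degree $D$. By Lemma~\ref{lm:proj} the residual is $X_{(d-D+1)}-X_{(d-D)}$. This spacing is exponential with mean $1/D$, as is $\gap(X)/D$. So this one polynomial is a best fit at every tolerance.
\end{example}

For mixtures we will need the residual of a honeycomb that is not centered at the mean.

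\begin{lemma}\label{lm:gauss}
We have $\EE\gap(Z)\ge\nu_d/(1+\nu_d^2)$. Further, let $W=v+Z$, where all coordinates of $v$ are nonpositive and at least $n$ of them are zero. Let $0<\kappa<\nu_n$ and $H=V(\Theta_{D,\kappa/D})$. Then
\[
P\bigl(\gap(W)>s\bigr)\le e^{-s\nu_n}\quad(s>0),\qquad
\EE\min\Bigl\{\dtr(W,H),\frac\kappa D\Bigr\}\le\frac1{D(\nu_n-\kappa)}.
\]
\end{lemma}

\begin{proof}
For $F=\Theta_{D,h}$ and $r\le h$, Lemma~\ref{lm:shift} makes \eqref{eq:transport} an equality for every density. For the density of $W$ it reads
\begin{equation}\label{eq:exact}
P\bigl(\dtr(W,V(\Theta_{D,h}))>r\bigr)=\EE\exp\bigl(-r\ip{a}{Z}-\tfrac{r^2}2\|a\|^2\bigr),
\end{equation}
where $a$ is the maximal term of $\Theta_{D,h-r}$ at $W$. With $D=1$ we obtain
\begin{equation}\label{eq:gap}
P\bigl(\gap(W)>s\bigr)=\EE\exp\bigl(-sZ_{i(W)}-s^2/2\bigr)\qquad(s>0).
\end{equation}
For $v=0$, Jensen's inequality and the usual lower bound on Mills' ratio give
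\[
\EE\gap(Z)\ge\int_0^\infty e^{-s\nu_d-s^2/2}\,ds\ge\frac{\nu_d}{1+\nu_d^2}.
\]

For general $v$, let $M$ be the maximum of $Z_i$ over $n$ indices with $v_i=0$. Then $Z_{i(W)}\ge\max_iW_i\ge M$, so \eqref{eq:gap} and \eqref{eq:conc} give the tail bound for $\gap(W)$. With $h=\kappa/D$, the term $a$ in \eqref{eq:exact} satisfies
\[
\ip{a}{Z}\ge\ip{a}{W}\ge\Theta_{D,h-r}(W)\ge D\max_iW_i-\tfrac h2D^2\ge D(M-\kappa/2).
\]
Put $s=Dr\le\kappa$. By \eqref{eq:conc},
\[
P\bigl(\dtr(W,H)>r\bigr)\le e^{-s\nu_n+s^2/2+s\kappa/2}\le e^{-Dr(\nu_n-\kappa)} .
\]
Integrating over $0<r\le\kappa/D$ finishes the proof.
\end{proof}

\section{Gaussian distribution fitted by tropical varieties of any dimension over $\TT$}\label{sec:var}

In higher codimension the complement of a tube is no longer a union of convex regions indexed by monomials, so a different argument is needed.

\subsection{Deterministic setting: lattice points near a tropical variety}

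Fix $\theta\in\RR^d$ with $\theta_i-\theta_j\notin\ZZ$ for $i\ne j$, and let $\Lambda=\theta+\ZZ^d$. Each $x\in\Lambda$ has distinct coordinates. Let $J(x)$ be the set of indices of its $m-1$ smallest coordinates. To $x=\theta+a$ we attach the Laurent monomial $z^a$ in the homogeneous coordinates $z_1,\dots,z_d$ of $\mathbb{P}^{d-1}$.

The first lemma is an instance of the principle that tropical independence implies linear independence \cite{JP}. Compare \cite[Theorem 5]{GP} and the tropical Hilbert function of \cite{Grigoriev}.

\begin{lemma}\label{lm:indep}
Let $E\subset\Lambda$ be a finite set of points with the same coordinate sum, each at distance less than $1$ from $\trop(Y)$. Then the monomials $z^a$ with $\theta+a\in E$ are linearly independent on $Y$.
\end{lemma}

\begin{proof}
Let $\sum_b\xi_bz^b$ be a nontrivial linear combination of them. Choose $a$ with $\xi_a\ne0$ that maximizes $\log|\xi_a|+\frac12\|\theta+a\|^2$. There is a point $y\in Y$ with $(\log|y_i|)_i\equiv\theta+a+w$ modulo $\RR\mathbf 1$ and $\|w\|_\infty<\frac12$. If $b=a+p\ne a$ and $\xi_b\ne0$, then $p$ has coordinate sum zero, and
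\[
\log\frac{|\xi_by^b|}{|\xi_ay^a|}\le\tfrac12\|\theta+a\|^2-\tfrac12\|\theta+a+p\|^2+\ip{p}{\theta+a+w}
=\ip{p}{w}-\tfrac12\|p\|^2<0 .
\]
One term has strictly larger absolute value than all the others, so the combination is nonzero at $y$.
\end{proof}

We next construct enough linear functionals to separate such combinations.

\begin{definition}[General Position]
An irreducible variety $Y\subset\mathbb{P}^{d-1}$ of dimension $m-1$ is in {\em general position} if the following holds for every $J\subset[d]$ of size $m-1$. The set $Y_J=Y\cap\{z_j=0:j\in J\}$ consists of $\deg Y$ smooth points of $Y$, the intersection is transversal at each of them, and no $z_i$ with $i\notin J$ vanishes at any of them.
\end{definition}

By Bertini's theorem, $\gamma Y$ is in general position for all $\gamma$ in a dense open subset of $\mathrm{GL}_d(\KK)$.

Suppose that $Y$ is in general position. For each $J$ fix an index $i\notin J$. The functions $u_j=z_j/z_i$, $j\in J$, are local parameters at each $y\in Y_J$. If $f$ is a homogeneous Laurent polynomial of degree $t$, then $f/z_i^t$ has an expansion at $y$ in $\KK[[u_j:j\in J]][u_j^{-1}:j\in J]$. For $b\in\ZZ^d$, let $[f]_{y,b}$ be the coefficient of $\prod_{j\in J}u_j^{b_j}$ in this expansion. It is linear in $f$. The expansion of $z^a$ is $\prod_{j\in J}u_j^{a_j}$ times a power series, so
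\begin{equation}\label{eq:support}
[z^a]_{y,b}\ne0\quad\Longrightarrow\quad a_j\le b_j\ \text{ for all }j\in J.
\end{equation}

The next lemma is the main step. It takes successive orders of vanishing along a flag of subvarieties, as in the construction of Newton--Okounkov bodies \cite{LM}. Here the flag is not fixed in advance, but is chosen greedily from $f$.

\begin{lemma}\label{lm:flag}
Let $Y$ be in general position, and let $f$ be a homogeneous Laurent polynomial of degree $t$ that is not identically zero on $Y$. Then there are $x'=\theta+b\in\Lambda$ and $y\in Y_{J(x')}$ such that
\[
\textstyle\sum_ib_i=t,\qquad \gap_m(x')<1,\qquad [f]_{y,b}\ne0 .
\]
\end{lemma}

\begin{proof}
{\em Step 1: coordinate sections.}
Let $I\subset[d]$ with $|I|\le m-1$, and let $T$ be an irreducible component of $Y\cap\{z_i=0:i\in I\}$. Since $T$ is projective of dimension at least $m-1-|I|$, it contains a point of $Y_J$ for every $J\supset I$ of size $m-1$. Near such a point, $T$ is the smooth subvariety $\{u_i=0:i\in I\}$. Hence $\dim T=m-1-|I|$, and no $z_j$ with $j\notin I$ vanishes identically on $T$.

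If $\dim T\ge1$ and $j\notin I$, then each component $T'$ of $T\cap\{z_j=0\}$ has dimension $\dim T-1$, so it is a component of the section of $Y$ indexed by $I\cup\{j\}$. Apply the same description to $T'$. It shows that $T$ is smooth at the generic point of $T'$, that $\ord_{T'}z_j=1$, and that $\ord_{T'}z_i=0$ for $i\notin I\cup\{j\}$.

Call a rational section of $\mathcal O_T(k)$ {\em integral of degree $k$} if it is regular on the normalization of $T$. Equivalently, it has no pole along any prime divisor of the normalization. Equivalently again, in local trivializations it satisfies monic equations over $\mathcal O_T$. If $\dim T\ge1$, a nonzero integral section has degree $k\ge0$, since $\mathcal O(1)$ is ample on the normalization. An integral section is regular at the generic point of each $T'$ above. Its restriction to $T'$ is integral, since the monic equations restrict.

{\em Step 2: the flag.}
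For $s=0,\dots,m-1$ we construct a set $J_s=\{j_1,\dots,j_s\}$, a component $T_s$ of $Y\cap\{z_j=0:j\in J_s\}$, integers $n_1,\dots,n_s$, a nonzero rational section $f_s$ of degree $t-n_1-\dots-n_s$ on $T_s$, and a real number $\lambda_s$, such that
\begin{equation}\label{eq:invariant}
g_s:=f_s\prod_{j\notin J_s}z_j^{-\lceil\lambda_s-\theta_j\rceil}\quad\text{is integral on $T_s$, of nonnegative degree.}
\end{equation}
Start with $T_0=Y$ and $f_0=f$. Take $\lambda_0$ so negative that $g_0$ is a polynomial.

Suppose that $s\le m-2$, so that $\dim T_s\ge1$. Consider the finitely many pairs $(j,T')$, where $j\notin J_s$ and $T'$ is a component of $T_s\cap\{z_j=0\}$. Choose a pair $(j_{s+1},T_{s+1})$ that minimizes $\theta_j+\ord_{T'}f_s$, and put
\[
n_{s+1}=\ord_{T_{s+1}}f_s,\qquad
\lambda_{s+1}=\theta_{j_{s+1}}+n_{s+1},\qquad
f_{s+1}=\bigl(f_s\,z_{j_{s+1}}^{-n_{s+1}}\bigr)\big|_{T_{s+1}}\ne0 .
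\]
Since $g_s$ has no pole along $T_{s+1}$, we have $\lambda_{s+1}\ge\lambda_s$. Now consider
\[
g=f_s\prod_{j\notin J_s}z_j^{-\lceil\lambda_{s+1}-\theta_j\rceil}\quad\text{on }T_s .
\]
For each pair $(j,T')$, the integer $\ord_{T'}f_s$ is at least $\lambda_{s+1}-\theta_j$, so $g$ has no pole along $T'$. Along every other prime divisor of the normalization, $g/g_s$ is a unit. Thus $g$ is integral, and its degree is nonnegative. Its restriction to $T_{s+1}$ is $g_{s+1}$, which proves \eqref{eq:invariant} for $s+1$.

{\em Step 3: the lattice point.}
Put $J=J_{m-1}$ and $\lambda=\lambda_{m-1}$. The variety $T_{m-1}$ is a point $y\in Y_J$. Near $y$ we have $T_s=\{u_{j_1}=\dots=u_{j_s}=0\}$. So the expansion of $f_s$ is the coefficient of $u_{j_s}^{n_s}$ in the expansion of $f_{s-1}$. Since $f_{m-1}\ne0$, the coefficient of $\prod_su_{j_s}^{n_s}$ in the expansion of $f$ is nonzero.

Set $b_{j_s}=n_s$, and provisionally set $b_j=\lceil\lambda-\theta_j\rceil$ for $j\notin J$. Then $t-\sum_ib_i=\deg g_{m-1}\ge0$. The coordinates of $\theta+b$ in $J$ are the numbers $\lambda_s\le\lambda$, and the other coordinates lie in $[\lambda,\lambda+1)$. As long as $\sum_ib_i<t$, add $1$ to the smallest coordinate of $\theta+b$ outside $J$. After each step $J$ still indexes the $m-1$ smallest coordinates, and the others still differ pairwise by less than $1$. The entries of $b$ in $J$ do not change. The final point $x'=\theta+b$ has the required properties.
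\end{proof}

\begin{lemma}\label{lm:major}
Let $x,x'\in\Lambda$ have the same coordinate sum. If $\gap_m(x')<1$ and $x_j\le x'_j$ for all $j\in J(x')$, then $x'\prec x$.
\end{lemma}

\begin{proof}
Let $\phi$ be convex, and put $\lambda=x'_{(m)}$ and $c=\phi(\lambda+1)-\phi(\lambda)$. The increment $\phi(s+1)-\phi(s)$ is at least $c$ for $s\ge\lambda$, and at most $c$ for $s\le\lambda$. Each $x_i-x'_i$ is an integer. If it is positive, then $i\notin J(x')$, so $x'_i\ge\lambda$. If it is negative, we use $x'_i-1\le x'_{(d)}-1<\lambda$. In both cases, summing unit increments gives $\phi(x_i)-\phi(x'_i)\ge c(x_i-x'_i)$. Summing over $i$ gives $\sum_i\phi(x_i)\ge\sum_i\phi(x'_i)$.
\end{proof}

\begin{theorem}\label{thm:count}
Let $V\in\cV(m,D)$, and let $E\subset\Lambda$ be a finite set of points at distance less than $1$ from $V$. Put
\[
B(E)=\{x'\in\Lambda:\ \gap_m(x')<1\text{ and }x'\prec x\text{ for some }x\in E\}.
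\]
Then $|E|\le D\,|B(E)|$.
\end{theorem}

\begin{proof}
Write $V=\trop(Y)$. Degrees add over irreducible components and $B(\cdot)$ is monotone, so we may assume that $Y$ is irreducible. Majorization preserves coordinate sums, so we may also assume that all points of $E$ have the same sum.

Let $z^{a^1},\dots,z^{a^N}$ be the monomials attached to $E$. By Lemma~\ref{lm:indep} there are points $y^1,\dots,y^N$ of the affine cone over $Y$, without zero coordinates, such that $\det\bigl(z^{a^i}(y^k)\bigr)\ne0$. The rational function $\gamma\mapsto\det\bigl(z^{a^i}(\gamma y^k)\bigr)$ on $\mathrm{GL}_d(\KK)$ is nonzero at the identity. So we can choose $\gamma$ such that $Y'=\gamma Y$ is in general position and the same monomials are linearly independent on $Y'$. We make no further use of $V$.

Let $f$ be a nontrivial linear combination of these monomials. Lemma~\ref{lm:flag}, applied to $Y'$, gives $x'=\theta+b$ and $y\in Y'_{J(x')}$ with $[f]_{y,b}\ne0$. Then $[z^a]_{y,b}\ne0$ for some $x=\theta+a\in E$. By \eqref{eq:support} and Lemma~\ref{lm:major} we have $x'\prec x$, so $x'\in B(E)$. Consequently the linear functionals
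\[
f\mapsto[f]_{y,b},\qquad \theta+b\in B(E),\quad y\in Y'_{J(\theta+b)},
\]
have trivial common kernel on a space of dimension $|E|$. There are at most $D\,|B(E)|$ of them.
\end{proof}

\begin{remark}
Take $\theta\in[0,1)^d$ and apply the last paragraph to a monomial basis of the forms of degree $t$ on $Y'$. Every $b$ that occurs lies in $\Delta_t$, and exactly $\binom{t+m-1}{m-1}$ points $b\in\Delta_t$ have $\gap_m(\theta+b)<1$. This recovers Chardin's bound $D\binom{t+m-1}{m-1}$ on the Hilbert function \cite{Chardin}. We need the extension from $\Delta_t$ to all sets closed under majorization because the level sets of a Gaussian are balls.
\end{remark}

\subsection{Probabilistic setting: the tube inequality}

\begin{theorem}\label{thm:var}
Let $X$ have a Schur-concave density on $\RR^d$. For every $V\in\cV(m,D)$ and $r>0$,
\begin{equation}\label{eq:var}
P\bigl(\dtr(X,V)\le r\bigr)\le D\cdot P\bigl(\dtr(X,L_m)\le r\bigr).
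\end{equation}
For no $d$, $m$ and $D$ can the factor $D$ be replaced by a smaller constant, even when $X=Z$.
\end{theorem}

\begin{proof}
Let $\rho$ be the density, and let $\Omega=\{\rho>s\}$ with $s>0$. If $x\in\Omega$ and $x'\prec x$, then $x'\in\Omega$. Applying Theorem~\ref{thm:count} to finite subsets, we get, for almost every $\theta$,
\[
\#\{x\in(\theta+\ZZ^d)\cap\Omega:\dtr(x,V)<1\}\le D\cdot\#\{x\in(\theta+\ZZ^d)\cap\Omega:\gap_m(x)<1\}.
\]
Integration over $\theta\in[0,1)^d$ turns both counts into volumes. Integration over $s$ then gives $P(\dtr(X,V)<1)\le D\,P(\gap_m(X)<1)$. Apply this to $X/r'$ and $V/r'$, and let $r'$ decrease to $r$. This proves \eqref{eq:var}.

For sharpness, let $q(r)=P(\gap_m(Z)\le r)$, which is of order $r^{d-m}$ as $r\to0$. Choose vectors $v^1,\dots,v^D$ with coordinate sum zero and norm at most $\epsilon$, such that $v^i-v^j$ has distinct coordinates whenever $i\ne j$. Let $V=\bigcup_i(v^i+L_m)$. Conditionally on $\gap_m(Z)\le r$, the mean of $Z$ is a multiple of $\mathbf 1$. So Jensen's inequality gives
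\[
P\bigl(\gap_m(Z-v^i)\le r\bigr)=\EE\bigl[e^{-\ip{v^i}{Z}-\|v^i\|^2/2};\ \gap_m(Z)\le r\bigr]\ge e^{-\epsilon^2/2}q(r).
\]
Suppose that $Z$ lies in the tubes of both $v^i+L_m$ and $v^j+L_m$. Then $Z-v^i$ and $Z-v^j$ each have $d-m+1$ coordinates in an interval of length $r$. For small $r$ these two index sets share at most one element, by the choice of $v^i-v^j$. So $2(d-m)$ independent linear forms in $Z$ are confined to intervals of length $2r$. This has probability $O(r^{2(d-m)})=o(q(r))$. By Bonferroni's inequality,
\[
\liminf_{r\to0}\frac{P(\dtr(Z,V)\le r)}{q(r)}\ge De^{-\epsilon^2/2},
\]
and $\epsilon$ is arbitrary.
\end{proof}

\begin{remark}
For $D=1$, \eqref{eq:var} shows that $L_m$ has the least mean residual among Stiefel tropical linear spaces, for $N(0,\sigma^2\mathbb{I})$ and every $\sigma$. Formula \eqref{eq:gap} with $v=0$ shows that $\EE\gap(Z)$ decreases with $d$. Together these give the two conjectures in \cite[Section 4]{MY}.
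\end{remark}

\begin{corollary}\label{cor:rate}
Let $X$ be a fixed finite mixture of Gaussians in $\RR^d$ with arbitrary positive definite covariance matrices. Then $\err_{m,D}(X)$ lies between two positive constant multiples of $D^{-1/(d-m)}$.
\end{corollary}

\begin{proof}
For large $\tau$, the density of $X$ is at most a constant times that of $\tau Z$. By Theorem~\ref{thm:var}, $P(\dtr(X,V)\le r)\le CDr^{d-m}$ for all $V\in\cV(m,D)$. Choosing $r$ so that the right side is $1/2$ gives the lower bound. For the upper bound, apply \eqref{eq:quant} to $U=(X_i-X_d)_{m\le i<d}$ with $N=D$. Each set $\{x:(x_i-x_d)_{m\le i<d}=q\}$ is the tropicalization of a linear space of dimension $m-1$, and its tropical distance from $X$ is at most $2\|U-q\|$. Take the union over $q\in Q$.
\end{proof}

\section{Mixture of Gaussians fitted by tropical polynomials and varieties over $\TT$}\label{sec:mix}

In this section $X$ has the law $\sum_{k=1}^l\pi_kN(\mu^k,\sigma_k^2\mathbb{I})$, and $\bar\sigma=\sum_k\pi_k\sigma_k$. We let $d\to\infty$, and all other parameters may depend on $d$. The centers $\mu^k$ and the weights $\pi_k$ are arbitrary, and the variances need not be small. Since $\cV(m,D)$ is invariant under translations and dilations, conditioning on the component gives
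\begin{equation}\label{eq:mixlower}
\err_{m,D}(X)\ge\bar\sigma\,\err_{m,D}(Z).
\end{equation}

\subsection{Deterministic setting: one apex for all the centers}

One might expect that a polynomial has to divide its degree among the $l$ components. The next lemma lets a single honeycomb serve all of them. It is a transposed form of the even splitting property of the tropical medians of Com\u aneci and Joswig \cite[Theorem 15]{CJ}, and we include a short proof.

\begin{lemma}\label{lm:apex}
For any $\mu^1,\dots,\mu^l\in\RR^d$ there is $\omega\in\RR^d$ such that, for each $k$, the largest coordinate of $\mu^k-\omega$ is attained at least $d/l$ times.
\end{lemma}

\begin{proof}
The function
\[
\Psi(t)=\sum_{i=1}^d\max_k(\mu^k_i-t_k)+\frac dl\sum_{k=1}^lt_k
\]
on $\RR^l$ is convex and piecewise linear. It is bounded below, because a maximum is at least an average. So it has a minimizer $t$. Put $\omega_i=\max_k(\mu^k_i-t_k)$. Then $\mu^k_i-\omega_i\le t_k$ for all $i$ and $k$. Suppose that equality holds for $n_k$ indices $i$. Lowering $t_k$ by a small $\epsilon>0$ changes $\Psi$ by $\epsilon(n_k-d/l)$, so $n_k\ge d/l$.
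\end{proof}

\subsection{Probabilistic setting: best mean residual}

\begin{theorem}\label{thm:mixpoly}
Suppose that $l=d^{o(1)}$ and that $\max_k\sigma_k/\min_k\sigma_k$ stays bounded. Then, uniformly in the degree $D\ge1$, the centers and the weights,
\[
\err_{d-1,D}(X)=(1+o(1))\,\frac{\bar\sigma}{D\sqrt{2\log d}} .
\]
\end{theorem}

\begin{proof}
The lower bound follows from \eqref{eq:mixlower}, Corollary~\ref{cor:mean} and the first claim of Lemma~\ref{lm:gauss}.

For the upper bound, scale so that $\max_k\sigma_k=1$. Let $n=\lceil d/l\rceil$ and $\nu=\nu_n$, so that $\nu\sim\sqrt{2\log d}$. Put
\[
\kappa=\frac{2\log(l\nu^3)}{\nu},\qquad N=\Bigl\lfloor\frac D{l\nu}\Bigr\rfloor,\qquad D'=D-lN\ge\Bigl(1-\frac1\nu\Bigr)D .
\]
The numbers $\kappa_k=\kappa/\sigma_k$ satisfy $\kappa\le\kappa_k=o(\nu)$. Take $\omega$ from Lemma~\ref{lm:apex}, and let
\[
H=\omega+V(\Theta_{D',h}),\qquad h=\kappa/D'.
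\]
Consider the component $X^k=\mu^k+\sigma_kZ$. Modulo $\RR\mathbf 1$, the vector $W=(X^k-\omega)/\sigma_k$ has the form required in Lemma~\ref{lm:gauss}, and $(H-\omega)/\sigma_k$ is the honeycomb of mesh $\kappa_k/D'$. Hence
\begin{equation}\label{eq:main}
\EE\min\{\dtr(X^k,H),h\}\le\frac{\sigma_k}{D'(\nu-\kappa_k)}=(1+o(1))\frac{\sigma_k}{D\nu}.
\end{equation}
By Lemmas~\ref{lm:honey} and~\ref{lm:gauss}, the event $A_k=\{\dtr(X^k,H)>h\}$ equals $\{\gap(W)>\kappa_k\}$, and $P(A_k)\le e^{-\kappa\nu}=(l\nu^3)^{-2}$. It remains to control the residual on $A_k$.

If $N=0$, then $D<l\nu$, and we take $V=H$. By the same two lemmas, $\EE\,\dtr(X^k,H)$ exceeds the left side of \eqref{eq:main} by at most
\[
\sigma_k\int_{\kappa_k}^\infty e^{-s\nu}\,ds\le\frac{\sigma_k}{l^2\nu^7}\le\frac{\sigma_k}{D\nu^6}.
\]

If $N\ge1$, then \eqref{eq:quant} gives sets $Q_k\subset\RR$ of at most $N$ points that approximate $X^k_1-X^k_2$ with root mean square error at most $C\sigma_k/N$. Here $C$ is an absolute constant. Let $V$ be the union of $H$ and the hyperplanes $\{x_1-x_2=q\}$ with $q\in\bigcup_kQ_k$. It is the hypersurface of a tropical product of degree at most $D'+lN=D$. The tropical distance from $x$ to $\{x_1-x_2=q\}$ is $|x_1-x_2-q|$. By the Cauchy--Schwarz inequality and $N\ge D/(2l\nu)$,
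\[
\EE\bigl[\dtr(X^k,V);A_k\bigr]\le\frac{C\sigma_k}{N}\cdot\frac1{l\nu^3}\le\frac{2C\sigma_k}{D\nu^2}.
\]
The contribution of the complement of $A_k$ is bounded by \eqref{eq:main}.

In both cases $\EE\,\dtr(X^k,V)\le(1+o(1))\sigma_k/(D\nu)$, uniformly in $k$ and $D$. Now average over $k$.
\end{proof}

For varieties of small dimension, which are the ones used to reduce dimensionality, the degree is much less effective.

\begin{theorem}\label{thm:mixvar}
Fix $\alpha,\beta\in[0,1)$. Suppose that $\log(2D)=d^{\alpha+o(1)}$, $m=d^{\beta+o(1)}$ and $l\le\sqrt D$. Then, uniformly in the centers, variances and weights,
\[
\err_{m,D}(X)=\Bigl(\sqrt{1-\alpha}+\sqrt{1-\max\{\alpha,\beta\}}+o(1)\Bigr)\,\bar\sigma\sqrt{2\log d}.
\]
\end{theorem}

\begin{proof}
Put $s=\sqrt{2\log d}$, $\tau_+=\sqrt{1-\alpha}$ and $\tau_-=\sqrt{1-\max\{\alpha,\beta\}}$, and fix $0<\epsilon<\tau_-$. For fixed $\tau>0$ we have $P(Z_1>\tau s)=d^{-\tau^2+o(1)}$ and $P(|Z_1|>\tau s)\le d^{-\tau^2}$.

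For the lower bound let $r=(\tau_++\tau_--2\epsilon)s$. If $\gap_m(Z)\le r$, then either no coordinate of $Z$ exceeds $(\tau_+-\epsilon)s$, or fewer than $m$ coordinates lie below $-(\tau_--\epsilon)s$. These two counts are binomial. For some $\delta>0$ and all large $d$, their means are at least $d^{\alpha+\delta}$ and $d^{\max\{\alpha,\beta\}+\delta}\ge2m$, respectively. Chernoff's bound gives
\[
P\bigl(\gap_m(Z)\le r\bigr)\le2\exp(-d^{\alpha+\delta}/8)=o(1/D).
\]
By Theorem~\ref{thm:var}, $P(\dtr(Z,V)\le r)=o(1)$ uniformly in $V\in\cV(m,D)$. So \eqref{eq:mixlower} gives $\err_{m,D}(X)\ge(1-o(1))\bar\sigma r$.

For the upper bound let $N=\lfloor d^{\alpha-\epsilon^2/2}\rfloor$. Let $Q$ be the set of integer vectors in $[-d,d]^d$ with at most $N$ nonzero entries. For large $d$ we have $|Q|\le(3d^2)^N\le\sqrt D$, where $N=0$ if $\alpha=0$. Thus
\[
V=\bigcup_{k=1}^l\ \bigcup_{q\in Q}\ (\mu^k+\sigma_kq+L_m)\in\cV(m,D).
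\]
Given $Z$, let $q_i$ be an integer nearest to $Z_i$ if $|Z_i|>(\tau_++\epsilon)s$, and let $q_i=0$ otherwise. The expected number of indices of the first kind is at most $d^{\alpha-\epsilon^2}$. By Markov's inequality, $q\in Q$ with probability $1-o(1)$. All coordinates of $Z-q$ have absolute value at most $(\tau_++\epsilon)s$.

If $\beta\le\alpha$, then $\tau_-=\tau_+$. If $\beta>\alpha$, then the expected number of coordinates of $Z-q$ below $-(\tau_-+\epsilon)s$ is at most $d^{\beta-\epsilon^2}=o(m)$. In either case, with probability $1-o(1)$,
\[
\dtr(\mu^k+\sigma_kZ,V)\le\sigma_k\gap_m(Z-q)\le\sigma_k(\tau_++\tau_-+2\epsilon)s .
\]
On the exceptional event we use $0\in Q$ and $\gap_m(Z)\le2\|Z\|_\infty$. Since $\EE\|Z\|_\infty^2=O(s^2)$, this event contributes $o(\sigma_ks)$ to the mean, by the Cauchy--Schwarz inequality. Average over $k$ and let $\epsilon\to0$.
\end{proof}

\begin{example}
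Fit a tropical curve to a single Gaussian, so that $m=2$ and $\beta=0$. The best tropical line has mean residual $(2+o(1))\sigma\sqrt{2\log d}$. No curve of degree polynomial in $d$ improves this leading term. Halving it takes degree $\exp(d^{3/4+o(1)})$. For hypersurfaces, by Theorem~\ref{thm:mixpoly}, degree two already halves the leading term.
\end{example}

\section{Discussion}

We found a best-fit tropical polynomial of each degree at each tolerance for a Schur-concave distribution, and we proved a tube inequality with optimal constant in each codimension. For Gaussian mixtures in high dimension, these results give the best mean residual to leading order. They also give a baseline for data analysis. In high dimension a polynomial of degree $D$ divides the residual of a hyperplane by about $D$ even when the data are pure noise, so such a reduction alone is not evidence of nonlinear structure.

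Several questions remain. First, the proof of Theorem~\ref{thm:var} uses an algebraic variety that tropicalizes to $V$. This covers all tropical hypersurfaces, but we do not know whether \eqref{eq:var} holds for every balanced polyhedral complex with positive integer weights and degree $D$. Second, in codimension at least two and degree at least two, we have determined the optimal constant in \eqref{eq:var}, but not the best fit at each fixed tolerance. Likewise, for a Gaussian with fixed $d$ and $D\ge2$, we have not found the exact minimizer of the mean residual. Finally, for general covariance matrices, Corollary~\ref{cor:rate} gives the order of the best mean residual in $D$, and its sharp dependence on the covariance is still open.

\end{document}
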